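\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\M}{\mathcal M}
\newcommand{\Z}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\RAD}{\mathrm{RAD}}
\newcommand{\bz}{\mathbf z}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Reconstruction Advantage without a Known Prior]{Reconstruction Advantage without a Known Prior: Tight Bounds for Every Mechanism and the Cost of Computing Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reconstruction advantage (RAD) measures what an attacker gains from a person's participation in a differentially private release. Guerra-Balboa, Sauer, Arcolezi and Strufe determine the largest RAD of a mechanism when the prior on records is known. For an unknown prior they give a total variation bound, which can be twice the true worst case.

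We remove the need to know the prior. We prove a decreasing sequence of bounds that starts at or below total variation and whose $k$-th term is tight up to a factor $1-1/k$, for every mechanism, auxiliary knowledge and reconstruction goal. The worst-case RAD can therefore be certified within a factor $1+\gamma$ in time $N^{O(1/\gamma)}$ on inputs of size $N$. This exponent is optimal under Gap-ETH. Exact computation is NP-hard, which answers a question of Alvim et al.\ on additive leakage capacity. We also treat partially known priors and adaptive composition. For the scalar Laplace and Gaussian mechanisms, we certify the same risk as total variation with at most half the noise.
\end{abstract}

\maketitle

\section{Introduction}

Differential privacy (DP)~\cite{DMNS} limits the influence of one record on a release. Choosing the amount of noise requires translating this guarantee into the risk of an attack. Guerra-Balboa et al.~\cite{GSAS} propose to do so with \emph{reconstruction advantage} (RAD), a metric that covers membership inference, attribute inference and data reconstruction.

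Their main theorem is an exact formula for the largest RAD against a mechanism $\M$. It takes the prior $\pi$ on records as an input. A data curator rarely knows this prior, and a wrong guess can understate the risk. For that situation they offer two options: evaluate the formula on the two most distinguishable records, or use the total variation $\TV(\M)$ as an upper bound. If $C(\M)$ denotes the largest RAD over all priors and attackers, these options give
\[
\tfrac12\TV(\M)\le C(\M)\le \TV(\M).
\]
Either side can be off by a factor approaching two. Bounds based on $f$-DP~\cite{HMB,Kul} cannot close the gap, since mechanisms with the same trade-off function occur at both ends (Example~\ref{ex:fdp}).

We close the gap to any desired accuracy by comparing $k$ records at a time. For unrestricted attackers, our bound replaces $\TV(\M)$ with
\begin{equation}\label{eq:tvk}
\TV_k(\M)=\sup_{z_1,\dots,z_k}\ \frac1k\sum_{i=1}^k
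\TV\Big(P_{z_i},\ \frac1{k-1}\sum_{j\ne i}P_{z_j}\Big),
\end{equation}
where $P_z$ is the output distribution when the target record is $z$. The case $k=2$ is $\TV(\M)$, and every mechanism satisfies
\[
(1-1/k)\,\TV_k(\M)\le C(\M)\le\TV_k(\M).
\]

We contribute the following.
\begin{itemize}
\item We prove such a bound for each choice of auxiliary knowledge and reconstruction goal, on discrete and continuous domains (Theorem~\ref{th:main}). We extend it to partially known priors (Theorem~\ref{th:partial}) and show that $C$ composes adaptively (Proposition~\ref{pr:comp}).
\item We derive closed forms for noise calibration. For the Laplace mechanism, the prior-free bound drops from $1-e^{-\eps/2}$ to $\eps/(\eps+4)$ (Section~\ref{sec:closed}).
\item We compute the worst case to accuracy $\gamma$ in time $N^{O(1/\gamma)}$. Under arbitrary linear constraints on the prior, time $N^{O(e^\eps/\gamma^2)}$ suffices for $\eps$-DP mechanisms and unrestricted attackers (Theorem~\ref{th:alg}).
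\item We prove that computing $C(\M)$ is NP-hard and that, under Gap-ETH, both exponents depend optimally on $\gamma$. This holds for locally private mechanisms at every fixed $\eps>0$ (Theorem~\ref{th:hard}).
\end{itemize}

\section{Background}

This section fixes notation and states the earlier results that we use.

\subsection{Differential Privacy}
Records lie in a space $\Z$ with at least two elements, and outputs lie in $\Theta$. All spaces are standard Borel and all given maps are measurable. We fix the records $D_-$ other than the target and write $P_z$ for the law of $\M(D_-\cup\{z\})$. Guarantees for all datasets follow by taking the supremum over $D_-$. As in~\cite{GSAS}, the laws $P_z$ have jointly measurable densities $p(\theta\mid z)$ with respect to a $\sigma$-finite measure $\mu$. For a prior $\pi$, let $P_\pi=\E_{Z\sim\pi}P_Z$, with density $p_\pi$.

An $(\eps,\delta)$-DP mechanism satisfies $P_z(S)\le e^\eps P_{z'}(S)+\delta$ for all $z,z',S$. When $\delta=0$ and $D_-$ is empty, this is $\eps$-local DP ($\eps$-LDP). We write $\TV(P,Q)=\sup_S|P(S)-Q(S)|$ and $\TV(\M)=\sup_{z,z'}\TV(P_z,P_{z'})$.

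\subsection{Differential Privacy and Attack Resilience}
A \emph{threat model} $\tau=(a,\ell,\eta)$ consists of auxiliary knowledge $a\colon\Z\to aux$, an error function $\ell$ and a threshold $\eta$. An attack $A$ maps $(\theta,a(z))$ to a possibly random guess in $\Z$. Set
\[
s_A(z,z')=\Pr_{\theta\sim P_{z'}}[\ell(z,A(\theta,a(z)))\le\eta],
\qquad h_A(z,z')=s_A(z,z)-s_A(z,z').
\]
Both terms of $h_A$ apply the same test to $\theta$, so
\begin{equation}\label{eq:h}
h_A(z,z)=0,\qquad |h_A(z,z')|\le\TV(P_z,P_{z'}).
\end{equation}

\begin{definition}[$\eta$-RAD~\cite{GSAS}]
For independent $Z,Z'\sim\pi$, let $\RAD(\pi,A)=\E\,h_A(Z,Z')$ and $\kappa_\pi=\Pr[Z=Z']$.
\end{definition}

We study the successive worst cases
\[
R_\tau(\pi)=\sup_A\RAD(\pi,A),\qquad R^*_\tau=\sup_\pi R_\tau(\pi),\qquad C(\M)=\sup_\tau R^*_\tau .
\]
They are nonnegative, because an attack that ignores $\theta$ has advantage zero. The two main results of~\cite{GSAS} follow. We need the second only for finitely supported priors.

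\begin{theorem}[{\cite[Section 4]{GSAS}}]\label{th:source}
Every prior satisfies $R_\tau(\pi)\le(1-\kappa_\pi)\TV(\M)$. If $\pi$ has finite support, then
\begin{equation}\label{eq:source}
R_\tau(\pi)=\int_\Theta\sum_{x\in aux}\ \max_{\tilde z\in\Z}
\sum_{\substack{z:\,a(z)=x\\ \ell(z,\tilde z)\le\eta}}
\pi_z\big(p(\theta\mid z)-p_\pi(\theta)\big)\,d\mu(\theta),
\end{equation}
and the attack that returns a maximizing $\tilde z$ attains this value.
\end{theorem}

For a fixed target $z$, RAD compares one test under $P_z$ and under $P_\pi$. Hence $R_\tau(\pi)\le I(\pi)$, where
\[
I(\pi)=\E_{Z\sim\pi}\TV(P_Z,P_\pi).
\]
Equality holds for membership inference (MIA), where $a(z)=z$ and success means $\tilde z=z$: the attacker returns $z$ exactly when $p(\theta\mid z)>p_\pi(\theta)$. Consequently,
\begin{equation}\label{eq:cap}
C(\M)=R^*_{\mathrm{MIA}}=\sup_\pi I(\pi).
\end{equation}

\subsection{Complexity Assumption}
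The Gap Exponential Time Hypothesis (Gap-ETH), in the form of~\cite[Conjecture~7]{DM}, asserts that there are constants $c_0,g,B>0$ with the following property. Consider 3-CNF formulas with $n$ clauses in which each variable occurs in at most $B$ clauses. No algorithm running in time $O(2^{c_0n})$ distinguishes the satisfiable ones from those in which every assignment violates more than $gn$ clauses. Only Theorem~\ref{th:hard}(b) uses this hypothesis.

\section{Review of the Related Work}

We discuss the closest prior-free guarantees and the origin of our techniques.

\textbf{Attack-Based Risk Bounds.}
Balle et al.~\cite{BCH} and Hayes et al.~\cite{HMB} bound reconstruction success using privacy parameters and a baseline success rate. Kulynych et al.~\cite{Kul} unify such bounds under $f$-DP; see~\cite{CXY,KA} for later developments. The baseline-independent advantage bound in~\cite{Kul} is again total variation. Chatzikokolakis et al.~\cite{CCPT} show that two records form a worst-case prior for a ratio of Bayes risks. Two records do not suffice for RAD (Example~\ref{ex:grr}).

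\textbf{Leakage Capacity.}
Alvim et al.~\cite{Alv} identify $I(\pi)$ as the largest additive $g$-leakage over $1$-spanning gain functions. They leave open whether its maximum over priors can be computed efficiently. By~\eqref{eq:cap}, that maximum is $C(\M)$. Chatzikokolakis~\cite{Cha} solves the problem for a larger class of gain functions, where the answer is $1-\sum_\theta\min_zp(\theta\mid z)\ge\TV(\M)$. To our knowledge, the original question has remained open. Ravi~\cite{Ravi} studies the complexity of maximizing the same information measure over private channels with the prior fixed. We fix the mechanism and maximize over priors.

\textbf{Techniques.}
The sampling step in Section~\ref{sec:main} comes from the approximation scheme for quadratic optimization over the simplex of Bomze and de Klerk~\cite{BdK} and Nesterov~\cite{Nes}; see also~\cite{dKLS}. It gives a relative error here because the kernel $h_A$ vanishes on the diagonal for every attack. Section~\ref{sec:closed} uses the concavity of Rao's quadratic entropy~\cite{Rao}, the weight measure of an interval from the theory of magnitude~\cite{LW}, and the classical support reduction for channel capacity~\cite{Gal}. Theorem~\ref{th:alg}(b) enumerates sparse mixtures, following Maurey's method as used by Barman~\cite{Bar}. Grouping clauses into a few blocks with large alphabets is standard in Gap-ETH reductions~\cite{DM}. The new steps in our lower bound are the construction of the private mechanism and the encoding by signed matchings that yields the optimal exponents.

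\section{Prior-Free Reconstruction Advantage}\label{sec:main}

In this section we bound RAD for all priors by evaluating~\eqref{eq:source} on small uniform priors only. For a tuple $\bz=(z_1,\dots,z_k)\in\Z^k$, with repetitions allowed, let $\pi_\bz$ put mass $1/k$ on each entry.

\begin{definition}[$k$-record advantage]
For a threat model $\tau$ and $k\ge2$, define\footnote{In~\eqref{eq:source}, the error function enters only through the subsets of $\{1,\dots,k\}$ that some guess reconstructs. Each subset is realizable on an analytic set of tuples, so $u_k$ is universally measurable.}
\[
u_k(\bz)=\frac{k}{k-1}R_\tau(\pi_\bz),\qquad
U_k(\pi)=\E_{\bz\sim\pi^k}\,u_k(\bz),\qquad
\Gamma_k=\sup_{\bz\in\Z^k}u_k(\bz).
\]
\end{definition}

\begin{theorem}[Prior-free RAD bound]\label{th:main}
The following hold for every mechanism $\M$, threat model $\tau$ and $k\ge2$.
\begin{enumerate}
\item[(a)] For every prior $\pi$ and independent $Z,Z'\sim\pi$,
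\[
R_\tau(\pi)\le U_{k+1}(\pi)\le U_k(\pi)\le\E\,\TV(P_Z,P_{Z'})\le(1-\kappa_\pi)\TV(\M).
\]
If $\pi$ is discrete, then $U_k(\pi)\to R_\tau(\pi)$ as $k\to\infty$.
\item[(b)] The worst case over all priors satisfies
\[
\Big(1-\frac1k\Big)\Gamma_k\le R_\tau^*\le\Gamma_{k+1}\le\Gamma_k\le\TV(\M).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{eq:h}, $\RAD(\pi_\bz,A)=k^{-2}\sum_{i\ne j}h_A(z_i,z_j)$. Therefore
\[
u_k(\bz)=\sup_A\bar h_A(\bz),\qquad\text{where}\quad
\bar h_A(\bz)=\frac1{k(k-1)}\sum_{i\ne j}h_A(z_i,z_j).
\]
If $\bz\sim\pi^k$, each pair $(z_i,z_j)$ with $i\ne j$ has law $\pi\otimes\pi$. Hence every attack satisfies
\[
\RAD(\pi,A)=\E\,\bar h_A(\bz)\le U_k(\pi)\le\Gamma_k .
\]
This proves $R_\tau(\pi)\le U_k(\pi)$ and $R^*_\tau\le\Gamma_k$ for all $k\ge2$.

Now let $\bz\in\Z^{k+1}$, and let $\bz_{-i}$ omit the $i$-th entry. Every ordered pair of positions survives the same number of deletions, so $\bar h_A(\bz)$ is the average of the values $\bar h_A(\bz_{-i})$. Taking suprema over $A$ gives
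\[
u_{k+1}(\bz)\le\frac1{k+1}\sum_{i=1}^{k+1}u_k(\bz_{-i}).
\]
Thus $U_k(\pi)$ and $\Gamma_k$ are non-increasing in $k$. For $k=2$, \eqref{eq:h} yields
\[
u_2(z,z')\le\TV(P_z,P_{z'})\le\mathbf 1_{\{z\ne z'\}}\TV(\M),
\]
which gives the remaining upper bounds. The lower bound in (b) holds because $(1-1/k)u_k(\bz)=R_\tau(\pi_\bz)\le R^*_\tau$.

Finally, $|h_A|\le1$ implies $|R_\tau(\pi)-R_\tau(\pi')|\le2\|\pi-\pi'\|_1$. For discrete $\pi$, the law of large numbers gives $\E\|\pi_\bz-\pi\|_1\to0$. The convergence in (a) follows.
\end{proof}

Part (a) interpolates between the two statements of Theorem~\ref{th:source}. Part (b) needs no prior, and its accuracy does not depend on the number of records, the output dimension or the threat model. A maximizing tuple also supplies a nearly worst-case prior, and Theorem~\ref{th:source} supplies the corresponding attack.

\begin{corollary}[Unknown auxiliary knowledge]\label{co:tvk}
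The quantities in~\eqref{eq:tvk} are non-increasing in $k$, and
\[
(1-1/k)\TV_k(\M)\le C(\M)\le\TV_k(\M).
\]
\end{corollary}

\begin{proof}
We have $P_{z_i}-P_{\pi_\bz}=\frac{k-1}{k}\big(P_{z_i}-\frac1{k-1}\sum_{j\ne i}P_{z_j}\big)$. Hence $\Gamma_k=\TV_k(\M)$ for MIA. Apply Theorem~\ref{th:main}(b) and~\eqref{eq:cap}.
\end{proof}

\begin{example}[The factor is optimal]\label{ex:grr}
Generalized randomized response (GRR) on $m$ records satisfies $I(\pi)=(1-\kappa_\pi)\TV(\M)$~\cite{GSAS}. So $C(\M)=(1-1/m)\TV(\M)$, while $\TV_k(\M)=\TV(\M)$ for $k\le m$. The lower bound of Corollary~\ref{co:tvk} is attained at $m=k$, and the upper bound is approached as $m\to\infty$. No prior on $k$ records exceeds $(1-1/k)\TV(\M)$. Relative accuracy $\gamma$ therefore requires $\Omega(1/\gamma)$ records in general.
\end{example}

\begin{example}[Trade-off functions are not enough]\label{ex:fdp}
Consider two mechanisms on $m$ records that return $\bot$ with probability $1-\delta$. Otherwise, the first returns $z$ and the second returns one nonconstant bit of $z$. Both have the optimal trade-off function $f(\alpha)=\max\{0,1-\delta-\alpha\}$. Their values of $C$ are $\delta(1-1/m)$ and $\delta/2$. Any prior-free bound that depends only on $f$ is thus loose by a factor of at least $2(1-1/m)$ on the second mechanism.
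\end{example}

A curator may know part of the prior. Fix a distribution $\pi_0$, nonempty measurable sets $\Z_1,\dots,\Z_r\subseteq\Z$, and weights $w_0\ge0$ and $w_1,\dots,w_r>0$ that sum to one. Let
\[
\Pi=\Big\{w_0\pi_0+\sum_{j=1}^rw_j\nu_j:\ \nu_j\text{ is a distribution on }\Z_j\Big\}.
\]
The case $w_0=1$ is the setting of~\cite{GSAS}. The case $r=1$, $\Z_1=\Z$ describes a prior that is correct up to contamination. The case $w_0=0$, with the $\Z_j$ forming a partition, describes an attribute with a known marginal.

\begin{theorem}[Partially known prior]\label{th:partial}
Let $\Pi_k\subseteq\Pi$ consist of the priors in which each $\nu_j$ is uniform on a tuple of $k_j=\lceil kw_j\rceil$ records of $\Z_j$. For every mechanism and threat model,
\[
0\le\sup_{\pi\in\Pi}R_\tau(\pi)-\sup_{\pi\in\Pi_k}R_\tau(\pi)\le\frac{1-w_0}{k}\,\TV(\M).
\]
\end{theorem}

\begin{proof}
Fix $\pi\in\Pi$ and an attack $A$. Form $\hat\pi\in\Pi_k$ by replacing each $\nu_j$, independently, with the empirical distribution $\hat\nu_j$ of $k_j$ samples. Then $\E\hat\nu_j=\nu_j$, and $\E[\hat\nu_j\otimes\hat\nu_j]$ equals $(1-1/k_j)\,\nu_j\otimes\nu_j$ plus a measure on the diagonal. By~\eqref{eq:h},
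\begin{align*}
\E\,\RAD(\hat\pi,A)&=\RAD(\pi,A)-\sum_{j=1}^r\frac{w_j^2}{k_j}\RAD(\nu_j,A)\\
&\ge\RAD(\pi,A)-\frac{1-w_0}{k}\TV(\M).
\end{align*}
The left side is at most $\sup_{\Pi_k}R_\tau$. Taking suprema over $A$ and $\pi$ completes the proof.
\end{proof}

The prior-free quantity also composes, because it applies to the posterior left by earlier releases.

\begin{proposition}[Adaptive composition]\label{pr:comp}
Let $\M$ be the adaptive composition of $\M_1,\dots,\M_T$. If $C(\M_t(\cdot,y))\le c_t$ for every history $y$, then $C(\M)\le\sum_tc_t$.
\end{proposition}

\begin{proof}
By Theorem~\ref{th:main}(b), it suffices to bound $I(\pi)$ for finitely supported $\pi$. Bayes' rule shows that $I(\pi)$ is the expected total variation between the posterior and the prior. Let $\pi^{(t)}$ be the posterior after $t$ releases. Then
\[
I(\pi)=\E\,\TV(\pi^{(T)},\pi^{(0)})\le\sum_{t=1}^T\E\,\TV(\pi^{(t)},\pi^{(t-1)}).
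\]
Conditionally on the history $y$, the $t$-th term is $I(\pi^{(t-1)})$ for the mechanism $\M_t(\cdot,y)$. It is therefore at most $c_t$.
\end{proof}

\section{Closed-Form $\eta$-RAD Upper Bounds}\label{sec:closed}

Noise calibration is easiest with an explicit formula. We give two bounds that require no search over tuples. For distributions $\pi,\nu$ on $\Z$, write $d(\pi,\nu)=\E\,\TV(P_Z,P_{Z'})$ with independent $Z\sim\pi$ and $Z'\sim\nu$. We identify a record with its point mass.

\begin{theorem}\label{th:cert}
For every distribution $\nu$ on $\Z$,
\[
C(\M)\le\sup_\pi d(\pi,\pi)\le2\sup_zd(z,\nu)-d(\nu,\nu).
\]
The map $\pi\mapsto d(\pi,\pi)$ is concave. The first inequality is an equality if, for each $\theta$, the density $p(\theta\mid z)$ takes at most two values as $z$ varies.
\end{theorem}

\begin{proof}
The first inequality follows from Theorem~\ref{th:main}(a). In $L^2(\Theta\times(0,\infty))$, define $\phi_\pi(\theta,t)=\Pr_{Z\sim\pi}[t<p(\theta\mid Z)]$. Since $1-\TV(P_z,P_{z'})$ is the integral of the smaller of the two densities, $d(\pi,\nu)=1-\langle\phi_\pi,\phi_\nu\rangle$. This proves concavity. It also gives
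\[
2d(\pi,\nu)-d(\nu,\nu)-d(\pi,\pi)=\|\phi_\pi-\phi_\nu\|^2\ge0,
\]
and hence the second inequality.

For the last claim, fix $\theta$. Let $S$ be the set of records with the larger density and $c$ the difference between the two values. Then
\[
\E\big(p(\theta\mid Z)-p_\pi(\theta)\big)_+=c\,\pi(S)(1-\pi(S))=\E\big(p(\theta\mid Z)-p(\theta\mid Z')\big)_+ .
\]
Integrating over $\theta$ gives $I(\pi)=d(\pi,\pi)$.
\end{proof}

GRR, unary encoding and subset selection all have two values per output. For every finite mechanism of this kind, $C(\M)$ is the value of a concave quadratic program.

\begin{example}[Laplace mechanism]
Add Laplace noise of scale $\Delta/\eps$ to a real query of sensitivity $\Delta$. For fixed $D_-$, the query values lie in an interval of length $\Delta$. Taking the whole interval as the record domain can only increase $C$. Rescale it to $[0,L]$ with $L=\eps/2$, so that $d(u,v)=1-e^{-|u-v|}$.

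Let $\nu$ be Lebesgue measure on $[0,L]$ plus a unit mass at each endpoint, divided by $2+L$. For every $u\in[0,L]$,
\[
\int e^{-|u-v|}\,d\nu(v)=\frac{(2-e^{-u}-e^{u-L})+e^{-u}+e^{u-L}}{2+L}=\frac2{2+L}.
\]
Thus $d(u,\nu)=d(\nu,\nu)=L/(2+L)$, and Theorem~\ref{th:cert} gives
\[
C(\M)\le\frac{\eps}{\eps+4}.
\]
When both endpoints occur, the uniform prior on them attains $(1-e^{-\eps/2})/2$. This is within $O(\eps^3)$ of our bound; see Table~\ref{tab:lap}.

A risk limit $\gamma$ now permits $\eps=4\gamma/(1-\gamma)$, whereas total variation permits $\eps=-2\ln(1-\gamma)$. The ratio is at least $2$ and is unbounded as $\gamma\to1$.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
$\eps$&$0.5$&$1$&$2$&$4$\\
\midrule
Total variation bound~\cite{GSAS}&0.2212&0.3935&0.6321&0.8647\\
Our bound&0.1111&0.2000&0.3333&0.5000\\
Attained by an attack&0.1106&0.1967&0.3161&0.4323\\
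\bottomrule
\end{tabular}
\caption{Prior-free RAD of the Laplace mechanism on an interval.}
\label{tab:lap}
\end{table}

\begin{example}[Gaussian mechanism]
Add $\mathcal N(0,\sigma^2)$ noise to the same query. Two values at distance $t$ have total variation $2\Phi(t/(2\sigma))-1$, which is increasing and concave in $t\ge0$. Independent query values $X,X'$ with distribution function $F$ satisfy $\E|X-X'|=2\int F(1-F)\le\Delta/2$. Theorem~\ref{th:cert} and Jensen's inequality give
\[
C(\M)\le2\Phi\Big(\frac{\Delta}{4\sigma}\Big)-1 .
\]
The total variation bound needs twice the standard deviation to certify this value.
\end{example}

\begin{proposition}[Mechanisms of low rank]
If the measures $P_z$ span a space of finite dimension $r$, then $R^*_\tau$ is the supremum over priors with at most $r$ atoms. In particular, $C(\M)\le(1-1/r)\TV(\M)$.
\end{proposition}

\begin{proof}
By Theorem~\ref{th:main}(b), it suffices to consider a finitely supported $\pi$ and an attack $A$. The priors $\pi'$ on its support with $P_{\pi'}=P_\pi$ form a polytope. The sum $\sum_{z'}\pi'_{z'}s_A(z,z')$ depends on $\pi'$ only through $P_{\pi'}$. So $\RAD(\pi',A)$ is linear on this polytope and is maximized at a vertex.

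The measures $P_z$ in the support of a vertex are linearly independent. Indeed, the coefficients of a dependence sum to zero, so a small multiple of them could be both added and subtracted. A vertex therefore has at most $r$ atoms, and $\kappa_{\pi'}\ge1/r$. Apply Theorem~\ref{th:main}(a).
\end{proof}

\section{Worst-Case RAD for DP Auditing}

An auditor needs both a certified upper bound and an attack that nearly reaches it. We now determine the cost of finding them. The input lists a finite mechanism as a rational matrix, together with the threat model and any constraints on the prior. We write $N$ for its bit length and $m=|\Z|$, and we take $\gamma\in(0,1)$ and $\delta$ rational.

\subsection{Algorithms}

\begin{theorem}\label{th:alg}
\leavevmode
\begin{enumerate}
\item[(a)] For every mechanism and threat model, one can compute in time $N^{O(1/\gamma)}$ a number $\Gamma\ge R^*_\tau$, a prior $\pi$ and an attack $A$ with $\RAD(\pi,A)\ge\Gamma/(1+\gamma)$.
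\item[(b)] Let $\M$ be $(\eps,\delta)$-DP and let $\Pi$ be a nonempty polytope of priors given by linear inequalities. One can compute $\max_{\pi\in\Pi}I(\pi)$ within additive error $\gamma+\delta$ in time $N^{O(e^\eps/\gamma^2)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take $k=1+\lceil1/\gamma\rceil$ and evaluate~\eqref{eq:source} on all $m^k$ tuples. Return $\Gamma_k$, the best prior $\pi_\bz$ and its optimal attack. Theorem~\ref{th:main}(b) gives the guarantee.

For (b), take an integer $k\ge e^\eps/(4\gamma^2)$ with $k=O(e^\eps/\gamma^2)$. Fix a prior $\pi$ and split $p(\cdot\mid z)=p'_z+p''_z$, where $p'_z=\min\{p(\cdot\mid z),e^\eps p_\pi\}$. Averaging the DP inequality over $z'\sim\pi$ shows that $\int p''_z\,d\mu\le\delta$. Moreover, $\E[(p'_Z)^2]\le e^\eps p_\pi^2$ pointwise. For $\bz\sim\pi^k$, we bound the deviation of the first part by its standard deviation and that of the second by twice its mean:
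\[
\E\,\TV(P_{\pi_\bz},P_\pi)\le\frac12\int\Big(\sqrt{e^\eps/k}\;p_\pi+2\,\E p''_Z\Big)d\mu\le\gamma+\delta .
\]
For each of the $m^k$ mixtures $Q=P_{\pi_\bz}$, solve the linear program
\[
\max\Big\{\sum_z\pi_z\TV(P_z,Q):\ \pi\in\Pi,\ \TV(P_\pi,Q)\le\gamma+\delta\Big\},
\]
and return the largest value. Every $\pi\in\Pi$ is feasible for some $Q$. Whenever $\pi$ is feasible, the triangle inequality puts its objective within $\gamma+\delta$ of $I(\pi)$.
\end{proof}

\textbf{Remark on composition.}
Estimating $\Gamma_k$ does not require listing the outputs. Draw $\theta\sim P_{\pi_\bz}$ and divide the integrand of~\eqref{eq:source} by $p_{\pi_\bz}(\theta)$. The result is a posterior probability minus a prior probability, so it lies in $[-1,1]$, and its mean is $R_\tau(\pi_\bz)$. By Hoeffding's inequality and a union bound, $O(t^{-2}\log(2m^k/\alpha))$ samples per tuple determine $\Gamma_k$ within $t$ with probability $1-\alpha$. Each sample uses $k$ density evaluations. For an adaptive composition whose steps can be sampled and evaluated, the cost is linear in the number of steps.

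\subsection{Matching Lower Bounds}

\begin{theorem}\label{th:hard}
Fix $\eps>0$ and restrict the input to $\eps$-LDP mechanisms.
\begin{enumerate}
\item[(a)] Computing $C(\M)$ within additive error $N^{-5}$ is NP-hard. In particular, there is no fully polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.
\item[(b)] Under Gap-ETH, there is $c>0$ such that the following holds for every sufficiently small fixed $\gamma$. No algorithm computes $C(\M)$ within additive error $\gamma$ in time $O(N^{c/\gamma})$. No algorithm computes $\max_{\pi\in\Pi}I(\pi)$ within additive error $\gamma$ in time $O(N^{c/\gamma^2})$, even if $\Pi$ only fixes the marginal of one attribute.
\end{enumerate}
\end{theorem}

Since $C(\M)\le1$, the lower bounds also apply to relative error. The proof passes through an intermediate problem.

\begin{definition}
A \emph{selection instance} consists of a finite probability space $\Omega$ with rational weights and nonempty lists $V_1,\dots,V_{2k}$ of mean-zero functions $\Omega\to\{-1,0,1\}$ such that
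\begin{equation}\label{eq:orth}
\E\Big|\sum_jt_jv_j\Big|\le\sqrt2\,\|t\|_2\qquad\text{for all }t\in\mathbb R^{2k}\text{ and }v_j\in V_j .
\end{equation}
Its value is $H=\frac1{3k}\max_{v_j\in V_j}\E\big|\sum_jv_j\big|\le\frac23$.
\end{definition}

By convexity, replacing each list with its convex hull preserves both~\eqref{eq:orth} and $H$.

\begin{lemma}\label{le:transfer}
Let $\rho\in(0,\tanh(\eps/2)]$ and $\beta\in(0,1]$ be rational. From a selection instance one can construct, in polynomial time, two $\eps$-LDP mechanisms $\M'$ and $\M_\beta$ and a class $\Pi$ that fixes the marginal of one attribute, such that
\begin{gather}
\max_{\pi\in\Pi}I_{\M'}(\pi)=\frac\rho2\Big(\frac12+\frac H{12}\Big),\label{eq:t1}\\
0\le\frac{2(2+\beta)}\rho\,C(\M_\beta)-\Big(\frac53-\frac1{3k}+\frac\beta2+\frac{\beta H}{12}\Big)\le\frac{9\beta^2}4 .\label{eq:t2}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Scores.} A \emph{score} assigns to each record $z$ a function $\xi_z(\omega)\in[-1,1]$ of a finite random seed $\omega$. Its mechanism publishes $\omega$ and a bit $y\in\{\pm1\}$ drawn with probability $(1+\rho y\xi_z(\omega))/2$. It is $\eps$-LDP because $(1+\rho)/(1-\rho)\le e^\eps$. With $\bar\xi=\sum_z\pi_z\xi_z$, it satisfies
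\[
I(\pi)=\frac\rho2\,G_\xi(\pi),\qquad G_\xi(\pi)=\E_\omega\sum_z\pi_z|\xi_z-\bar\xi|\le1 .
\]
If the score only takes the values $\pm1$, then $G_\xi(\pi)=1-\E\,\bar\xi^{\,2}$.

\emph{Records.} We use $3k$ blocks of records. For $j\le2k$, block $j$ contains one record $z$ for each function $v_z\in V_j$. Each of the last $k$ blocks contains one record. The first, second and third sets of $k$ blocks form the groups $+$, $-$ and $0$. Given a prior, let $w_j$ be the block masses and $W_+,W_-,W_0$ the group masses. Define $\lambda\ge0$ by
\[
\lambda^2=\sum_{i\in\{+,-,0\}}\Big(W_i-\frac13\Big)^2+\sum_{j=1}^{3k}\Big(w_j-\frac1{3k}\Big)^2 .
\]
Let $\Pi$ be the class of priors with $\lambda=0$, that is, those under which the block index is uniform.

\emph{Two balancing scores.} The first score assigns three distinct rows of the Hadamard matrix of order four to the three groups, with a uniform column as the seed. Orthogonality gives $G_1=1-\sum_iW_i^2$. The second does the same for the blocks, using a Hadamard matrix of order between $3k$ and $6k$. It gives $G_2=1-\sum_jw_j^2$. Hence
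\begin{equation}\label{eq:anchor}
G_1+G_2=\frac53-\frac1{3k}-\lambda^2 .
\end{equation}

\emph{The main score.} The third score has seed space $\Omega$. It equals $\frac34+\frac14v_z$ on group $+$, $-\frac34+\frac14v_z$ on group $-$, and $0$ on group $0$. We claim that every prior satisfies
\begin{equation}\label{eq:G3}
G_3\le\frac12+\frac H{12}+3\lambda .
\end{equation}
This is immediate if $\lambda>1/6$, so assume $\lambda\le1/6$.

Put $x=W_+-W_-$, so that $|x|\le\sqrt2\lambda<1/3$. Let $\bar v_j$ be the conditional average of $v_z$ over block $j$, or any element of $V_j$ if $w_j=0$. Then
\[
\bar\xi=\frac34x+\frac14\sum_{j\le2k}w_j\bar v_j,\qquad |\bar\xi|\le\frac12,\qquad\E\,\bar\xi=\frac34x .
\]
Scores in group $+$ are at least $1/2$ and scores in group $-$ are at most $-1/2$. The sign of $\xi_z-\bar\xi$ is therefore known on both groups. Since each $v_z$ has mean zero, we obtain
\begin{equation}\label{eq:exact}
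G_3=W_0\,\E|\bar\xi|+\frac34(1-W_0)-\frac34x^2 .
\end{equation}
Writing $w_j=\frac1{3k}+(w_j-\frac1{3k})$ and applying~\eqref{eq:orth} gives
\[
\E|\bar\xi|\le\frac34\sqrt2\lambda+\frac14\big(H+\sqrt2\lambda\big)=\frac H4+\sqrt2\lambda .
\]
As $|W_0-\frac13|\le\lambda$ and $H\le\frac23$, it follows that
\[
G_3\le\frac12+\frac H{12}+\Big(\frac16+\sqrt2+\frac34\Big)\lambda .
\]
This proves~\eqref{eq:G3}.

\emph{The mechanisms.} Let $\pi^*$ be uniform on an optimal selection together with the $k$ records of group $0$. It has $\lambda=0$, and~\eqref{eq:exact} gives $G_3(\pi^*)=\frac12+\frac H{12}$. So the mechanism $\M'$ of the third score satisfies~\eqref{eq:t1}.

Let $\M_\beta$ choose one of the three scores with probabilities proportional to $1,1,\beta$, and include this choice in its seed. By~\eqref{eq:anchor} and~\eqref{eq:G3},
\begin{align*}
\frac{2(2+\beta)}\rho I(\pi)&=G_1+G_2+\beta G_3\\
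&\le\frac53-\frac1{3k}+\frac\beta2+\frac{\beta H}{12}+3\beta\lambda-\lambda^2 .
\end{align*}
Since $3\beta\lambda-\lambda^2\le9\beta^2/4$, the upper bound in~\eqref{eq:t2} follows. The prior $\pi^*$ gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Fix a rational $\rho\in(0,\tanh(\eps/2)]$. Suppose that we must distinguish $H\ge H_0$ from $H\le H_0-\zeta$, for known rationals $H_0$ and $\zeta\in(0,1]$. Apply Lemma~\ref{le:transfer} with $\beta=\zeta/54$, so that $\beta\zeta/12-9\beta^2/4=\zeta^2/1296$. The two cases are then separated, at computable thresholds, by gaps of at least
\begin{equation}\label{eq:gaps}
\frac{\rho\zeta^2}{7776}\ \text{ in }C(\M_\beta),\qquad\qquad\frac{\rho\zeta}{24}\ \text{ in }\max_{\pi\in\Pi}I_{\M'}(\pi).
\end{equation}

\emph{From formulas to selection instances.} Take a 3-CNF formula with $n$ nonempty clauses and at most $3n$ variables. Divide the clauses into $k$ blocks and the variables into $k$ blocks, as evenly as possible, allowing empty blocks. A \emph{label} of a variable block assigns $\pm1$ to each of its variables. A label of a clause block chooses a satisfying assignment for each of its clauses separately.

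Form a bipartite multigraph on the $2k$ blocks, with an edge for each occurrence of a variable in a clause. A label $z$ of either endpoint gives the edge $e$ a value $z(e)\in\{\pm1\}$. Partition the edges into $K$ matchings, in a way specified below.

The seed is a uniformly chosen matching $F$ from this partition, together with independent uniform signs $(s_e)_{e\in F}$. For a label $z$ of block $j$, set $v_z=s_ez(e)$ if $F$ has an edge $e$ at $j$, and $v_z=0$ otherwise. These functions have mean zero and form the list $V_j$. For labels $z_1,\dots,z_{2k}$,
\[
\sum_jt_jv_{z_j}=\sum_{e=ij\in F}s_e\big(t_iz_i(e)+t_jz_j(e)\big).
\]
Since $F$ is a matching, the second moment is at most $2\|t\|_2^2$. This proves~\eqref{eq:orth}.

Let $b(r)$ be the mean absolute value of a sum of $r$ independent uniform signs. Let $J_F$ count the edges of $F$ on which the two labels disagree. Taking every $t_j=1$ gives
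\begin{equation}\label{eq:walk}
\E\Big|\sum_jv_{z_j}\Big|=2\,\E_F\,b(|F|-J_F).
\end{equation}
Set $H_0=\frac2{3k}\E_F\,b(|F|)$. If the formula is satisfiable, some labels agree on every edge, so $H\ge H_0$. In general, the variable labels define an assignment, and each clause that it violates contributes at least one disagreement.

\emph{Part (a).} Take $k=3n$ and let each edge be its own matching, so that $K\le3n$. Every list has at most seven elements, and the instance has polynomial size. If the formula is unsatisfiable, \eqref{eq:walk} gives $H\le H_0-\zeta$ with $\zeta=2/(27n^2)$. By~\eqref{eq:gaps}, the gap in $C(\M_\beta)$ is $\Omega(n^{-4})$. Since $N\ge n$, this exceeds $2N^{-5}$ for large $n$.

\emph{Part (b).} Start from a Gap-ETH instance. Let $k$ be a large constant and $n\ge k$. A clause block has at most $2n/k$ clauses and a variable block has at most $4n/k$ variables, so every degree is at most $6Bn/k$. By K\H{o}nig's edge-colouring theorem, a bipartite multigraph splits into as many matchings as its maximum degree. We can thus take $K\le6Bn/k$.

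If every assignment violates more than $gn$ clauses, then all choices of labels satisfy
\[
\E_FJ_F\ge\frac{gn}{K}\ge\frac{gk}{6B}.
\]
For $r\ge1$ we have $b(r)=r2^{1-r}\binom{r-1}{\lfloor(r-1)/2\rfloor}$. Stirling's formula gives $b(r)=c_1\sqrt r+O(1)$ uniformly in $r\ge0$, with an absolute constant $c_1>0$. Because $|F|\le k$, we also have $\sqrt{|F|}-\sqrt{|F|-J_F}\ge J_F/(2\sqrt k)$. Equation~\eqref{eq:walk} now yields
\[
H_0-H\ge\frac2{3k}\Big(\frac{c_1g\sqrt k}{12B}-O(1)\Big)\ge\frac{c_2}{\sqrt k}
\]
for a constant $c_2>0$ and all large $k$. Choose a rational $\zeta$ between $c_2/(2\sqrt k)$ and $c_2/\sqrt k$. The two gaps in~\eqref{eq:gaps} are then $\Omega(1/k)$ and $\Omega(1/\sqrt k)$.

Each list has at most $2^{6n/k}$ elements and $|\Omega|\le K2^k$. For fixed $k$ and large $n$, the resulting input has size $N\le2^{7n/k}$ and is built in time $2^{O(n/k)}$.

Let $i=1$ for the first problem and $i=2$ for the second. Choose $k=\lfloor c_3/\gamma^i\rfloor$, where $c_3>0$ is small enough that the relevant gap exceeds $2\gamma$. An algorithm with error $\gamma$ then decides the Gap-ETH instance. If it runs in time $O(N^{c/\gamma^i})$, the total time is
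\[
O\big(2^{14cn/c_3}\big)+2^{O(n/k)} .
\]
For $c<c_0c_3/14$ and sufficiently small $\gamma$, this contradicts Gap-ETH.
\end{proof}

\section{Conclusion}

A tight, mechanism-specific RAD guarantee does not require knowing the data distribution. Priors on $k$ records determine the worst case up to a factor $1-1/k$ for every mechanism and threat model, and this factor is optimal. Exact computation is NP-hard, and under Gap-ETH the enumeration of these priors has the optimal exponent up to a constant.

For unrestricted attackers, our bounds remove the whole slack of total variation, which is at most a factor of two in risk. For scalar Laplace and Gaussian noise they save at least half the noise. Our hardness results concern membership inference. Whether perfect reconstruction without auxiliary knowledge admits a faster algorithm remains open.

\begin{thebibliography}{99}
\bibitem{Alv} M.~S. Alvim, K.~Chatzikokolakis, A.~McIver, C.~Morgan, C.~Palamidessi and G.~Smith. Additive and multiplicative notions of leakage, and their capacities. \emph{IEEE CSF}, 2014.
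\bibitem{BCH} B.~Balle, G.~Cherubin and J.~Hayes. Reconstructing training data with informed adversaries. \emph{IEEE S\&P}, 2022.
\bibitem{Bar} S.~Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carath\'eodory's theorem. \emph{STOC}, 2015.
\bibitem{BdK} I.~M. Bomze and E.~de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. \emph{J. Global Optim.} 24, 2002.
\bibitem{Cha} K.~Chatzikokolakis. On the additive capacity problem for quantitative information flow. \emph{QEST}, 2018.
\bibitem{CCPT} K.~Chatzikokolakis, G.~Cherubin, C.~Palamidessi and C.~Troncoso. Bayes security: A not so average metric. \emph{IEEE CSF}, 2023.
\bibitem{CXY} X.~Che, D.~Xu and S.~Yuan. Memorization is not extraction: Tight differential-privacy bounds and audit blind spots. arXiv:2608.27782, 2026.
\bibitem{dKLS} E.~de Klerk, M.~Laurent and Z.~Sun. An alternative proof of a PTAS for fixed-degree polynomial optimization over the simplex. arXiv:1311.0173, 2013.
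\bibitem{DM} I.~Dinur and P.~Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. arXiv:1805.03867, 2018.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{Gal} R.~G. Gallager. \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{GSAS} P.~Guerra-Balboa, A.~Sauer, H.~H. Arcolezi and T.~Strufe. Understanding disclosure risk in differential privacy with applications to noise calibration and auditing (extended version). arXiv:2603.12142, 2026.
\bibitem{HMB} J.~Hayes, S.~Mahloujifar and B.~Balle. Bounding training data reconstruction in DP-SGD. \emph{NeurIPS}, 2023.
\bibitem{KA} B.~Kulynych and S.~Asoodeh. Integral probability boundaries. arXiv:2610.38036, 2026.
\bibitem{Kul} B.~Kulynych, J.~F. Gomez, G.~Kaissis, J.~Hayes, B.~Balle, F.~P. Calmon and J.~L. Raisaro. Unifying re-identification, attribute inference, and data reconstruction risks in differential privacy. \emph{NeurIPS}, 2025.
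\bibitem{LW} T.~Leinster and S.~Willerton. On the asymptotic magnitude of subsets of Euclidean space. \emph{Geom. Dedicata} 164, 2013.
\bibitem{Nes} Y.~Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper, 2003.
\bibitem{Rao} C.~R. Rao. Diversity and dissimilarity coefficients: A unified approach. \emph{Theor. Popul. Biol.} 21, 1982.
\bibitem{Ravi} N.~Ravi. Structure and complexity of optimal locally private channels for M-ary hypothesis testing. arXiv:2612.28090, 2026.
\end{thebibliography}

\end{document}
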